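# Minimum Eigenvalue Distribution of a State Prepared in Polynomial Depth by a Slowly Decoupled Random Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum eigenvalue of the reduced density matrix of a random complex state, cut into equal halves, has an exactly known distribution. Such a state takes exponentially many gates to prepare. We prove that the same distribution is reached, up to an inverse polynomial error, by a nearest-neighbour random circuit of polynomial depth. The circuit is the usual Haar brickwork with one modification: in a final stage, the gate on the central bond is a fixed interaction whose strength decays exponentially at a small inverse polynomial rate. For this circuit the smallest Schmidt eigenvalues converge jointly to the Bessel process, and those in the bulk converge to the sine process. The circuit without the final stage is not covered.

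## I. Introduction

Random pure states are the standard of comparison for entanglement in complex quantum systems. Their Schmidt eigenvalues are understood down to the scale of a single level. How far this description applies to states produced by local dynamics in a reasonable time is much less clear.

Consider a chain of $2n$ qubits with halves $A$ and $B$, each of dimension $N=2^n$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the reduced density matrix of $A$. For a uniformly distributed complex state, Majumdar, Bohigas and Lakshminarayan [1] found

$$
\mathrm{Prob}[\lambda_{\min}\ge x]=(1-Nx)^{N^2-1},\qquad 0\le x\le 1/N. \tag{1}
$$

Thus $N^3\lambda_{\min}$ is asymptotically exponential. Unequal dimensions were treated in [2]. The limiting law of the least singular value is known to be universal for matrices with independent entries [3], including sparse ones [4]. All these ensembles use a number of independent random variables that is exponential in $n$.

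A local circuit of polynomial depth has only polynomially many parameters. Numerical studies nevertheless find random matrix level statistics in the entanglement spectra of circuits and of chaotic chains [5,6]. On the rigorous side, random circuits of polynomial depth are approximate designs [7,8]: they reproduce polynomially many moments of a random state. This yields the Marchenko–Pastur density

$$
\rho(x)=\frac1{2\pi}\sqrt{\frac{4-x}{x}},\qquad 0<x<4,
$$

for the numbers $N\lambda_i$. The Porter–Thomas law for output probabilities has also been obtained in polynomial depth [9].

Equation (1), however, concerns one eigenvalue out of $2^n$, and low moments hardly see it. For example, a uniform state on $\mathbb C^N\otimes\mathcal S$, with $\mathcal S\subset\mathbb C^N$ a random hyperplane, always has $\lambda_{\min}=0$. Yet for $k\le N/2$, each Schur–Weyl block of its $k$-copy density matrix differs from that of a random state only by the factor

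$$
\prod_{\square}\frac{N-1+c(\square)}{N+c(\square)}\ \prod_{j=0}^{k-1}\frac{N^2+j}{N^2-N+j}=1+O(k^2/N^2),
$$

where $c(\square)$ runs over the contents of the Young diagram. To our knowledge, no law on the scale of individual Schmidt eigenvalues has been proved for a local random circuit of polynomial depth.

The purpose of this paper is to prove such laws for a chain whose halves are gradually separated. Let $n$ be even. One *period* of the brickwork circuit applies independent Haar gates from $U(4)$ to the bonds $(2,3),(4,5),\dots$ and then to the bonds $(1,2),(3,4),\dots$. Fix a two-qubit Hamiltonian

$$
H=H_{\rm loc}+\sum_{\mu,\nu=1}^3\beta_{\mu\nu}\,\sigma_\mu\otimes\sigma_\nu,\qquad \sum_{\mu,\nu}\beta_{\mu\nu}^2=1,
$$

where $H_{\rm loc}$ is a sum of one-qubit terms. The Ising coupling $\sigma_3\otimes\sigma_3$ is an example. Given a rate $\gamma>0$ and any initial pure state, the circuit has two stages.

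- **Mixing:** at least $1/\gamma$ ordinary periods.
- **Decoupling:** at least $4n/\gamma$ further periods, numbered $\tau=0,1,\dots$. In these, the gate on the central bond $(n,n+1)$ is $e^{i\theta_\tau H}$ with $\theta_\tau=e^{-\gamma\tau}$. All other gates are Haar as before.

Our results are as follows.

**Theorem.** *There are absolute constants $C,c>0$ with the following property. Fix $H$, let $n$ be even, and let $2^{-n}\le\gamma\le n^{-C}$. Then the output of the two-stage circuit satisfies:*

- ***Minimum eigenvalue:*** *for all $n\ge n_0(H)$,*

$$
\sup_{0\le x\le1/N}\Big|\mathrm{Prob}[\lambda_{\min}\ge x]-(1-Nx)^{N^2-1}\Big|\le\gamma^{c}. \tag{2}
$$

- ***Hard edge:*** *as $n\to\infty$, the points $N^3\lambda_i$ converge in law to the determinantal process on $[0,\infty)$ with kernel*

$$
\mathcal K_{\rm Bes}(x,y)=\int_0^1J_0(2\sqrt{ux})\,J_0(2\sqrt{uy})\,du. \tag{3}
$$

- ***Bulk:*** *for each fixed $x\in(0,4)$, as $n\to\infty$, the points $N\rho(x)(N\lambda_i-x)$ converge in law to the determinantal process with kernel $\sin\pi(a-b)/\pi(a-b)$.*

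The total depth can be $O(n/\gamma)$, which is polynomial in $n$ for $\gamma=n^{-C}$. We have not tried to optimize $C$.

The proof rests on one observation. A weak central gate, acting between two well-scrambled halves, imitates Gaussian noise on spectral scales much larger than $\theta_\tau^2$. Only low moments of the scrambling are needed to see this. As the coupling decays, each group of $O(1/\gamma)$ periods halves the scale on which the spectrum is controlled, so $O(n)$ groups reach the level spacing.

Several ingredients come from earlier work. Geometrically decreasing weights were used by Kane [10] in a pseudorandom generator for polynomial threshold functions. The combination of a local law, a comparison and a small Gaussian component is the strategy of [11], and local laws along characteristics appear in [12]. The exact kernels used below are those of [13–15]. For Hermitian matrices they were analysed at polylogarithmic scales in [16].

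The paper is organized as follows. Section II describes the circuit as a matrix process. Section III compares it with a Gaussian process down to the level spacing. Section IV solves the Gaussian problem and completes the proof, and Section V concludes. Two appendices contain supporting estimates.

## II. A circuit state of a bipartite system

Write the state as $N^{-1/2}\sum X_{ij}|i\rangle|j\rangle$. Then $\mathrm{Tr}XX^\dagger=N$, and the singular values of $X$ are $s_i=\sqrt{N\lambda_i}$. We study them near a fixed point $E=2\cos\vartheta$, with $0<\vartheta\le\pi/2$. The hard edge is $E=0$.

From now on, constants $C,c$ may depend on $H$ and $E$, and $n$ is large. The notation $a\prec b$ means $|a|\le n^kb$ with an absolute exponent $k$. The exponent in the hypothesis on $\gamma$ is chosen last, much larger than all such $k$. An unmarked matrix norm is the operator norm.

**The matrix process.** Symmetric splitting gives

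$$
e^{i\theta H}=e^{i\theta H_{\rm loc}/2}\,V_\theta\,e^{i\theta H_{\rm loc}/2},\qquad V_\theta=e^{i\theta(H-H_{\rm loc})}+O(\theta^3),
$$

with $V_\theta$ unitary. One-qubit gates next to a central gate can be absorbed into the neighbouring Haar gates without changing the law of the output. We may therefore replace each central gate by $V_{\theta_\tau}$, conjugated by an independent uniform two-qubit Pauli matrix.

Let $U_\tau$ and $U'_\tau$ be the products of the gates inside $A$ and inside $B$ during periods $0,\dots,\tau-1$. Let $X_\tau$ be the coefficient matrix before period $\tau$, with $U_\tau\otimes U'_\tau$ undone. Undoing it does not affect the singular values. Then

$$
X_{\tau+1}=X_\tau+i\theta_\tau\mathcal H_\tau X_\tau-\tfrac12\theta_\tau^2\mathcal H_\tau^2X_\tau+O(\theta_\tau^3\|X_\tau\|), \tag{4}
$$

where

$$
\mathcal H_\tau X=\sum_{\mu,\nu}\epsilon_{\tau\mu\nu}\,\beta_{\mu\nu}\,P_{\tau\mu}XQ_{\tau\nu},\qquad
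P_{\tau\mu}=U_\tau^\dagger\sigma_\mu U_\tau,\quad Q_{\tau\nu}=(U_\tau'^\dagger\sigma_\nu U'_\tau)^{\mathsf T}.
$$

Here the Pauli matrices act on the two central qubits.

Let $\mathcal F_\tau$ be generated by all gates before period $\tau$. It determines $X_\tau$, $P_{\tau\mu}$ and $Q_{\tau\nu}$. The nine signs $\epsilon_{\tau\mu\nu}$ come from the Pauli conjugation. They have mean zero, are uncorrelated, and are independent of $\mathcal F_\tau$.

**Designs.** We use the following theorem of [7], in its brickwork form (see [8]). If $U$ consists of $D$ ordinary periods, then

$$
\big\|\mathbb E\,U^{\otimes k}\otimes\bar U^{\otimes k}-\mathbb E_{\rm Haar}\,U^{\otimes k}\otimes\bar U^{\otimes k}\big\|\le e^{-cD/k^{C}}, \tag{5}
$$

with absolute constants.

Fix $D\prec1$ such that the right side is at most $2^{-n^3}$ for $k\le2n$. We apply Eq. (5) only to polynomials whose coefficients have total modulus $2^{O(n^2)}$, so its error is always negligible. Given $\mathcal F_{\tau-D}$, the unitaries $U_\tau,U'_\tau$ are independent designs of this accuracy. Since $1/\gamma\ge D$, the physical state is also such a design at every time $\tau\ge0$.

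**Resolvents.** Put

$$
\mathbf X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad G(z)=(\mathbf X-z)^{-1},\qquad g(z)=\langle G(z)\rangle,
$$

where $\langle\cdot\rangle=\frac1{2N}\mathrm{Tr}$. The eigenvalues of $\mathbf X$ are $\pm s_i$. We follow $g$ along a curve ending at $E$, and set

$$
z(t)=e^{i\vartheta+t/2}+e^{-i\vartheta-t/2},\qquad g_0(t)=-e^{-i\vartheta-t/2},\qquad \Delta(X,t)=g(z(t))-g_0(t).
$$

The number $g_0(t)$ is the Stieltjes transform of the semicircle law at $z(t)$. For $0<t\le3$, both $\mathrm{Im}\,z(t)$ and $|z(t)-E|$ are of order $t$.

Perturbations will be measured in a norm adapted to the spectral scale $\eta$:

$$
R_\eta(X)=|\mathbf X-E-i\eta|^{-1},\qquad \|Y\|_{X,\eta}=\|R_\eta^{1/2}\,\mathbf Y R_\eta^{1/2}\|\le\|Y\|/\eta .
$$

This norm decreases with $\eta$. We shall also use the elementary identity

$$
R_\eta=\frac2\pi\int_\eta^\infty\frac{\mathrm{Im}\,G(E+iy)}{\sqrt{y^2-\eta^2}}\,dy. \tag{6}
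$$

Throughout, $W$ is an independent $N\times N$ matrix of independent complex Gaussians with $\mathbb E|W_{ij}|^2=1/N$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *There are an absolute constant $C_0$ and a constant $c_1=c_1(E)>0$ such that, for all $\tau\ge0$ and $1/2\le t\le2$,*

$$
\mathrm{Prob}[\|X_\tau\|>C_0]\le N^{-100},\qquad \mathbb E|\Delta(X_\tau,t)|^2\le N^{-2c_1}.
$$

**Lemma 2.** *Let $\|X\|\le C_0$. Let $Y=W$, or let $Y=iP_{\tau\mu}XQ_{\tau\nu}$, in which case $X$ is $\mathcal F_{\tau-D}$-measurable and we condition on $\mathcal F_{\tau-D}$. Then*

$$
\big(\mathbb E\|Y\|_{X,\eta}^{2n}\big)^{1/2n}\le Cn^3\sqrt{\langle R_\eta(X)\rangle/\eta}.
$$

*With a larger $C$, the right side bounds $\|Y\|_{X,\eta}$ with probability at least $1-N^{-100}$.*

**Lemma 3.** *If $\|X\|\le C_0$, $1/N\le\eta\le3$ and $\varepsilon=\|Y\|_{X,\eta}\le1/2$, then*

$$
(1-Cn\varepsilon)R_\eta(X)\le R_\eta(X+Y)\le(1+Cn\varepsilon)R_\eta(X).
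$$

Lemma 2 improves the trivial size $1/\eta$ of a perturbation to about $1/\sqrt\eta$. This gain is what keeps the depth polynomial.

## III. A slowly decoupled state

Define

$$
L=\min(\gamma^{-1/200},N^{c_1}),\qquad T_\tau=\sum_{s\ge\tau}\theta_s^2,\qquad \eta_\tau=T_\tau+L/N.
$$

By the hypothesis on $\gamma$, we have $L\le N^{1/200}$, and $L$ exceeds a large power of $n$. The number $T_\tau$ is the variance still to be added. The exponential schedule gives

$$
\theta_\tau^2\le2\gamma T_\tau\le2\gamma\eta_\tau. \tag{7}
$$

Let $\tau_0$ be the first time with $T_\tau\le1$, let $\tau_1$ be the first time with $T_\tau\le L^2/N$, and let $\tau_2=\lceil4n/\gamma\rceil$. Then $D<\tau_0<\tau_1<\tau_2\prec1/\gamma$. Write $R^{(\tau)}=R_{\eta_\tau}(X_\tau)$ and $\|Y\|_\tau=\|Y\|_{X_\tau,\eta_\tau}$.

**Good times.** Let $\mathcal Y$ be a geometric progression from $L/N$ to $1$ whose ratio minus one is of order $1/n$. It has $O(n^2)$ terms. Call a time $\tau\ge\tau_0$ *good* if

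$$
\|X_\tau\|\le C_0\qquad\text{and}\qquad|\Delta(X_\tau,y+T_\tau)|\le L^{-1/2}\quad\text{for all }y\in\mathcal Y .
$$

Let $\tau_*$ be the first time in $[\tau_0,\tau_2)$ that is not good, or $\tau_2$ if there is none.

At a good time, $\mathrm{Im}\,g\le2$ at the points $z(y+T_\tau)$. By Harnack's inequality, $\mathrm{Im}\,g\le C$ at $E+i\eta$ for $\eta\ge\eta_\tau/2$, and at $z(t)$ for $\eta_\tau/2\le t\le3$. Equation (6) then gives

$$
\langle R^{(\tau)}\rangle\le Cn. \tag{8}
$$

Since $|g^{(k)}(z)|\le k!\,\mathrm{Im}\,g(z)/(\mathrm{Im}\,z)^k$ for $k\ge1$, the second derivative of $\Delta$ with respect to $\ln t$ is bounded. Compare two grid points at distance of order $1/n$ in $\ln t$. This shows that the first derivative is $O(nL^{-1/2}+1/n)=O(1/n)$. Hence

$$
|g'(z(t))|\le C\Big(1+\frac1{nt}\Big),\qquad (1-1/n)\eta_\tau\le t\le1+T_\tau. \tag{9}
$$

**Size of the steps.** Consecutive central gates act in strongly correlated directions. We handle this by looking back $D$ periods.

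Let $\mathcal E$ be the event that $\|X_\tau\|\le C_0$ for all $\tau\le\tau_2$, and that

$$
\|iP_{\tau\mu}X_{\tau-D}Q_{\tau\nu}\|_{\tau-D}\le Cn^3\sqrt{\langle R^{(\tau-D)}\rangle/\eta_{\tau-D}} \tag{10}
$$

for all $\mu,\nu$ and $\tau_0\le\tau\le\tau_2$. Lemmas 1 and 2 give $\mathrm{Prob}[\mathcal E]\ge1-N^{-90}$.

**Lemma 4.** *On $\mathcal E$, for $\tau_0\le\tau<\tau_*$, the matrices $R^{(s)}$ with $\tau-D\le s\le\tau$ agree within a factor $2$ as quadratic forms. Moreover,*

$$
\theta_\tau\|iP_{\tau\mu}X_\tau Q_{\tau\nu}\|_\tau\le Cn^{7/2}\sqrt\gamma,\qquad \|X_{\tau+1}-X_\tau\|_\tau\le n^4\sqrt\gamma. \tag{11}
$$

*Proof.* For $\tau_0-D\le\tau<\tau_0$ we have $1\le\eta_\tau\le3$, so Eqs. (8) and (11) hold trivially.

Suppose Eq. (11) holds at the $D$ times before $\tau$. By Lemma 3, and because $\eta_{s+1}/\eta_s=1+O(\gamma)$, consecutive matrices $R^{(s)}$ agree within a factor $1+O(n^5\sqrt\gamma)$. Since $Dn^5\sqrt\gamma\ll1$, the first assertion follows.

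Next, $\|X_\tau-X_{\tau-D}\|\le CD\theta_\tau$. Equations (7), (8) and (10) give

$$
\theta_\tau\|iP_{\tau\mu}X_\tau Q_{\tau\nu}\|_\tau
\le2\theta_\tau\|iP_{\tau\mu}X_{\tau-D}Q_{\tau\nu}\|_{\tau-D}+\frac{CD\theta_\tau^2}{\eta_\tau}
\le Cn^{7/2}\sqrt\gamma .
$$

The constant does not depend on the induction step. The higher terms of Eq. (4) contribute $O(\theta_\tau^2/\eta_\tau)=O(\gamma)$, which completes the induction. ∎

**Comparison with a diffusion.** Consider the Ornstein–Uhlenbeck evolution and its generator,

$$
X^T=e^{-T/2}X+\sqrt{1-e^{-T}}\,W,\qquad
\mathcal AF(X)=\tfrac12\mathbb E_W\nabla^2F(X)[W,W]-\tfrac12\nabla F(X)[X].
$$

Here $\nabla^j$ denotes real derivatives. Call $X$ *$\eta$-regular* if $\|X\|\le C_0$ and $\langle R_\eta(X)\rangle\le n^2$. For $B\ge1$, call a function $F$ *$(B,\eta)$-tame* if

$$
|\nabla^jF(X)[Y_1,\dots,Y_j]|\le B\prod_i\|Y_i\|_{X,\eta},\qquad1\le j\le4,
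$$

at every $\eta$-regular $X$, and if $F$ and these derivatives are bounded everywhere by $N^{20}$ for directions of norm one.

**Proposition 5.** *Let $\sigma\ge\tau_0$. For $\sigma\le\tau<\tau_2$, let $F_{\tau+1}$ be a deterministic $(B,\eta_\tau)$-tame function. Then*

$$
\mathbb E\sum_{\sigma\le\tau<\tau_*}\Big[F_{\tau+1}(X_{\tau+1})-F_{\tau+1}(X_\tau)-\theta_\tau^2\,\mathcal AF_{\tau+1}(X_\tau)\Big]\prec B\sqrt\gamma. \tag{12}
$$

*Proof.* We always have $\|X_\tau\|\le\sqrt N$. The global bounds on $F=F_{\tau+1}$ therefore allow us to insert or remove the indicator of $\mathcal E$ at a total cost below $N^{-50}$.

On $\mathcal E\cap\{\tau<\tau_*\}$, consider the segments joining $X_\tau$ to $X_{\tau+1}$ and to $X_{\tau-D}$. By Lemmas 3 and 4, all their points are $\eta_\tau$-regular and define norms comparable to $\|\cdot\|_\tau$. Taylor's formula, with Eqs. (4), (7) and (11), gives

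$$
F(X_{\tau+1})-F(X_\tau)=\nabla F\big[i\theta_\tau\mathcal H_\tau X_\tau-\tfrac12\theta_\tau^2\mathcal H_\tau^2X_\tau\big]
+\tfrac12\theta_\tau^2\nabla^2F[i\mathcal H_\tau X_\tau,i\mathcal H_\tau X_\tau]
$$

up to an error $\prec B\gamma^{3/2}$. The event $\{\tau<\tau_*\}$ lies in $\mathcal F_\tau$, so we may average over the signs. The bracket in Eq. (12) is then replaced by $\Gamma_\tau(X_\tau)$, where

$$
\Gamma_\tau(X)=\frac{\theta_\tau^2}2\sum_{\mu,\nu}\beta_{\mu\nu}^2\Big(\nabla^2F(X)[Y_{\mu\nu},Y_{\mu\nu}]-\mathbb E_W\nabla^2F(X)[W,W]\Big),\qquad Y_{\mu\nu}=iP_{\tau\mu}XQ_{\tau\nu}.
$$

Now replace $X_\tau$ by $X_{\tau-D}$. In the norm $\|\cdot\|_\tau$, the base point moves by $\prec\sqrt\gamma$, and the direction $\theta_\tau Y_{\mu\nu}$ moves by $O(D\theta_\tau^2/\eta_\tau)\prec\gamma$. The directions $\theta_\tau Y_{\mu\nu}$ and $\theta_\tau W$ have size $\prec\sqrt\gamma$, the latter in mean square by Lemma 2. The error is again $\prec B\gamma^{3/2}$. There are $\prec1/\gamma$ steps, so these errors sum to $\prec B\sqrt\gamma$.

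Next, replace the condition $\tau<\tau_*$ by $\tau-D<\tau_*$, keeping $\sigma\le\tau<\tau_2$. This adds at most $D$ terms. Each is $\prec B\gamma$, by Eqs. (8) and (10).

We can now condition on $\mathcal F_{\tau-D}$, which fixes $X=X_{\tau-D}$. The expression $\Gamma_\tau(X)$ is quadratic in each of the Hermitian matrices $P$ and $Q$. By Eq. (5), we may take $U_\tau,U'_\tau$ to be Haar. Then

$$
\mathbb E\,P\otimes P=\frac{N\,\mathrm{Swap}-1}{N^2-1},
$$

which is also the average over non-identity Pauli strings. The same holds for $Q$. Including the identity changes these laws by $O(N^{-2})$ in total variation. For independent uniform Pauli strings, $Y=iPXQ$ satisfies

$$
\mathbb E\,Y_{ij}\bar Y_{kl}=\delta_{ik}\delta_{jl}/N,\qquad\mathbb E\,Y\otimes Y=-N^{-2}X\otimes X.
$$

The first identity agrees with the covariance of $W$, while $\mathbb E\,W\otimes W=0$. On directions of bounded norm, $|\nabla^2F|\le CB/\eta_\tau^2$. The conditional mean of $\Gamma_\tau(X)$ is thus at most $CB\theta_\tau^2/(N\eta_\tau)^2\le CB\gamma/N$ in modulus. Its sum over $\tau$ is $\prec B/N\le B\gamma$. ∎

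**The local law.** We now show that the stopping time is rarely early.

**Proposition 6.** $\mathrm{Prob}[\tau_*<\tau_2]\prec1/L$.

*Proof.* Because $X$ is square, the two diagonal blocks of $G$ have equal traces. Hence $\mathbb E\,\mathbf WG\mathbf W=g\cdot1$, and

$$
\mathcal Ag=(g+z/2)\,g'+g/2.
$$

Also $\dot z=g_0+z/2$ and $\dot g_0=-g_0/2$. It follows that $(\mathcal A-\partial_t)\Delta=(g'+\tfrac12)\Delta$, and so

$$
(\mathcal A-\partial_t)|\Delta|^2=(2\,\mathrm{Re}\,g'+1)|\Delta|^2+\mathbb E_W|\langle G^2\mathbf W\rangle|^2 .
$$

The last term is at most $CN^{-3}\mathrm{Tr}|G|^4\le C\,\mathrm{Im}\,g/(N^2t^3)$.

Put $\Psi(X,t)=e^{C't}t^{C'/n}|\Delta(X,t)|^2$. The prefactor is of order one for $1/N\le t\le3$. If $C'$ is large, then at a good time and in the range of Eq. (9),

$$
(\mathcal A-\partial_t)\Psi\le\frac C{N^2t^3},\qquad|\partial_t^2\Psi|\le\frac C{t^2}.
$$

Fix $y\in\mathcal Y$ and take $F_\tau(X)=\Psi(X,y+T_\tau)$. For $t\ge\eta_\tau/2$ we have $|G(z(t))|\le CR_{\eta_\tau}$. The resolvent expansion therefore gives

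$$
|\nabla^jg[Y_1,\dots,Y_j]|\le C\langle R_{\eta_\tau}\rangle\prod_i\|Y_i\|_{X,\eta_\tau}.
$$

Thus $F_{\tau+1}$ is tame with $B\prec1$.

Apply Proposition 5 with $\sigma=\tau_0$, and use $T_\tau-T_{\tau+1}=\theta_\tau^2$. Replacing the time differences by derivatives costs $\sum_\tau C\theta_\tau^4/\eta_\tau^2\prec\gamma$. Lemma 1 bounds the initial value. We obtain

$$
\mathbb E|\Delta(X_{\tau_*},y+T_{\tau_*})|^2\prec N^{-2c_1}+\sqrt\gamma+\int_y^\infty\frac{dt}{N^2t^3}\prec L^{-2}.
$$

Markov's inequality at level $L^{-1}$, a union bound over $\mathcal Y$, and the norm bound of Lemma 1 finish the proof. ∎

**Observables of single levels.** Consider functions

$$
f(X)=\varphi\big(\mathrm{Tr}\,\phi(N(\mathbf X-E))\big). \tag{13}
$$

Here $\phi\ge0$ is supported in $[-L,L]$, with $|\phi^{(k)}|\le CL^k$ for $k\le6$. The function $\varphi$ and its first four derivatives are bounded by $C$ on $[0,\infty)$.

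**Proposition 7.** *With $T=T_{\tau_1}$, for every $\tau\ge\tau_2$,*

$$
\mathbb Ef(X_\tau)-\mathbb Ef\big((X_{\tau_1})^T\big)\prec1/L. \tag{14}
$$

*Proof.* Put $\eta=L^3/N$ and $b=1/(LN)$. The Helffer–Sjöstrand formula writes the trace in Eq. (13) as an integral of $\mathrm{Tr}\,G(z)$ over the rectangle $|\mathrm{Re}\,z-E|\le L/N$, $|\mathrm{Im}\,z|\le b$. The weight in this integral is at most $C|\mathrm{Im}\,z|^5b^{-6}$.

On the rectangle, $|G(z)|\le C(\eta/|\mathrm{Im}\,z|)R_\eta$. For $1\le j\le4$, the $j$-th derivative of the trace is therefore at most

$$
CL(\eta/b)^5\langle R_\eta\rangle\prod_i\|Y_i\|_{X,\eta}.
$$

The chain rule gives, for every $X$,

$$
|\nabla^jf(X)[Y_1,\dots,Y_j]|\le C\big(1+L^{21}\langle R_\eta(X)\rangle\big)^4\prod_i\|Y_i\|_{X,\eta}. \tag{15}
$$

In particular, $f$ satisfies the global bounds in the definition of tameness.

Let $f_t(X)=\mathbb E_Wf(X^t)$ for $0\le t\le L^2/N$. Suppose $X$ is $\eta_\tau$-regular for some $\tau\ge\tau_1$, so that $\eta_\tau\le\eta$. By Lemma 2, with probability at least $1-N^{-100}$,

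$$
\|X^t-X\|_{X,\eta}\le Ct/\eta+\sqrt t\,\|W\|_{X,\eta}\prec L^{-1/2}.
$$

On this event Lemma 3 gives $R_\eta(X^t)\le2R_\eta(X)\le2R_{\eta_\tau}(X)$. The complementary event is negligible by the global bounds, since $\|Y\|\le C\|Y\|_{X,\eta_\tau}$. Equation (15) now shows that $f_t$ is $(L^{90},\eta_\tau)$-tame.

Take $F_\tau=f_{T_\tau}$, and recall that $\partial_tf_t=\mathcal Af_t$. At a good time, a direction $W$ has size $\prec\eta_\tau^{-1/2}$ by Lemma 2, and the direction $X_\tau$ has size at most $C/\eta_\tau$. Hence $\mathcal A^2f_t(X_\tau)\prec L^{90}/\eta_\tau^2$, and

$$
F_{\tau+1}(X_\tau)-F_\tau(X_\tau)+\theta_\tau^2\mathcal AF_{\tau+1}(X_\tau)\prec L^{90}\gamma^2 .
$$

Add this to Eq. (12), with $\sigma=\tau_1$. The sum telescopes. The functions $F_\tau$ are bounded, so Proposition 6 gives

$$
\mathbb EF_{\tau_2}(X_{\tau_2})-\mathbb EF_{\tau_1}(X_{\tau_1})\prec L^{90}\sqrt\gamma+1/L\prec1/L.
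$$

Finally, $\sum_{s\ge\tau_2}\theta_s\le CN^{-4}$ and $T_{\tau_2}\le CN^{-9}$. The remaining gates, and in expectation the remaining Gaussian noise, move each singular value by $O(N^{-7/2})$. They change $\mathbb Ef$ by $O(1/N)$. ∎

## IV. A state with a small Gaussian component

It remains to study $X^T$ when $X=X_{\tau_1}$ is fixed, $\tau_1$ is good, and $T=T_{\tau_1}\asymp L^2/N$. All estimates below are uniform in such $X$.

**The kernel.** Put $\kappa=\sqrt{N/(e^T-1)}$, so that

$$
\kappa e^{T/2}X^T=\kappa X+\sqrt N\,W.
$$

Let $\xi_i$ be the singular values of this matrix, and $\alpha_l$ those of $\kappa X$. By continuity we may assume that the $\alpha_l$ are positive and distinct.

The joint density of the $x_i=\xi_i^2$ is proportional to [14,15]

$$
\prod_{i<j}(x_j-x_i)\,\det[p_l(x_i)],\qquad p_l(x)=e^{-x-\alpha_l^2}I_0(2\alpha_l\sqrt x).
$$

The process is therefore determinantal. Its kernel is $\sum_lp_l(x)q_l(y)$, where the polynomials $q_l$ have degree less than $N$ and are biorthogonal to the $p_l$.

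Write $j_u(x)=J_0(2\sqrt{ux})$. The function $e^y\int_0^\infty e^{-u}u^kj_u(y)\,du$ is $k!$ times the Laguerre polynomial of degree $k$, and its integral against $p_l$ is $(-\alpha_l^2)^k$. The $q_l$ then follow by Lagrange interpolation. Set

$$
h(u)=e^{-u}\prod_l(u+\alpha_l^2).
$$

After dropping a factor $e^{y-x}$, which cancels in determinants, the kernel is

$$
\mathcal K(x,y)=\int_0^\infty S(u,x)\,j_u(y)\,du,\qquad
S(u,x)=\sum_l\frac{h(u)\,j_{-\alpha_l^2}(x)}{h'(-\alpha_l^2)(u+\alpha_l^2)}. \tag{16}
$$

For a region $\mathcal D$ containing the zeros of $h$, the residue theorem gives

$$
S(u,x)=1_{\mathcal D}(u)\,j_u(x)+\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{h(u)}{h(w)}\,\frac{j_w(x)}{u-w}\,dw. \tag{17}
$$

**The saddle point.** Let $\xi_0=\kappa e^{T/2}E$ and $\Phi(\omega)=\ln h(-\omega^2)-2\xi_0\omega$. Then

$$
\Phi'(\kappa z)=2\kappa\big[z-e^{T/2}E-(e^T-1)g(z)\big].
$$

We have $z(T)=e^{T/2}E+(e^T-1)g_0(T)$ and $\kappa T\asymp L$. Since $T=\eta_{\tau_1}(1-O(1/L))$, goodness gives $\Delta(X,T)=O(L^{-1/2})$. Thus $\Phi'(\kappa z(T))=O(L^{1/2})$.

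Equation (9) and the bound $|g''|\le C/T^2$ give

$$
\Phi''(\omega)=2+O(1/n)\qquad\text{for }|\omega-\kappa z(T)|\le2L/n. \tag{18}
$$

Hence $\Phi'$ has exactly one zero $\omega_0=\omega_1+i\omega_2$ in this disc, at distance $O(L^{1/2})$ from the centre. In particular,

$$
\omega_2\asymp L,\qquad \kappa e^{T/2}\omega_2=N\sin\vartheta\,\big(1+O(L^{-1/2})\big). \tag{19}
$$

**The hard edge.** Let $E=0$. By symmetry, $\omega_1=0$. Put

$$
u_0=\omega_2^2,\qquad b_l=\frac{u_0}{u_0+\alpha_l^2}\le1,\qquad V=\sum_lb_l^2.
$$

The saddle equation says that $\sum_lb_l=u_0$. Equation (18) gives $V=u_0\Phi''(\omega_0)/4\asymp L^2$. Moreover,

$$
\frac{h(u_0(1+v))}{h(u_0)}=\prod_l(1+b_lv)\,e^{-b_lv}. \tag{20}
$$

Write $m(v)=\frac14\min(|v|,|v|^2)$, so that $m(b_lv)\ge b_l^2m(v)$. We use two elementary bounds.

- For real $v\ge-1$, we have $\ln(1+v)-v\le-m(v)$.
- For $v=re^{\pm2\pi i/3}$, we have $\ln|(1+v)e^{-v}|=\frac12[r+\ln(1-r+r^2)]\ge m(v)$. Indeed, the derivative of the bracket is at least $\min(r,1)$.

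The modulus of Eq. (20) is therefore at most $e^{-Vm(v)}$ on the real half-line, and at least $e^{Vm(v)}$ on the two rays.

In Eq. (17), take $\mathcal D$ to be the sector to the left of the rays $w=u_0(1+re^{\pm2\pi i/3})$. This is allowed because $1/h$ decays exponentially there. After rescaling the points to $u_0x_i$, the first term of Eq. (17) gives exactly $\mathcal K_{\rm Bes}$.

The second term gives an integral of rank-one kernels. For $0\le u_0x\le s$, we have $|j_u(x)|\le1$ when $u\ge0$, and $|j_w(x)|\le e^{2r\sqrt s}$ on the rays. The rays are transverse to the real axis. So, for $s\le\ln V$, the trace norm of this term on $L^2(0,s)$ is at most

$$
Cs\int_0^\infty\!\!\int_0^\infty\frac{e^{-Vm(r)-Vm(r')+2r\sqrt s}}{r+r'}\,dr\,dr'\le\frac{Cs}{\sqrt V}. \tag{21}
$$

On $L^2(0,s)$, the kernel (3) has trace norm at most $s$, and $\det(1-\mathcal K_{\rm Bes})=e^{-s}$ [17]. Use the standard inequality

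$$
|\det(1-A)-\det(1-A')|\le\|A-A'\|_1\,e^{1+\|A\|_1+\|A'\|_1}
$$

for $s\le\frac18\ln V$, and monotonicity for larger $s$. This gives

$$
\sup_{s\ge0}\big|\mathrm{Prob}[u_0x_{\min}\ge s]-e^{-s}\big|\le CV^{-1/8}.
$$

By Eq. (19), $u_0x_i=N^2s_i(X^T)^2(1+O(L^{-1/2}))$, with a factor independent of $i$ and $W$. We conclude that

$$
\sup_{a\ge0}\big|\mathrm{Prob}[Ns_{\min}(X^T)\ge a]-e^{-a^2}\big|\le CL^{-1/4}. \tag{22}
$$

Equation (21) also shows that the points $N^2s_i(X^T)^2$ converge to the process with kernel (3).

**The bulk.** For $0<E<2$, Appendix B shows that the points

$$
\frac N\pi\sqrt{4-E^2}\,\big(s_i(X^T)-E\big) \tag{23}
$$

converge to the sine process.

**Proof of the Theorem.** By Proposition 6, the time $\tau_1$ is good outside an event of probability $\prec1/L$.

Take $E=0$ and $0\le a\le L/2$. In Eq. (13), let $\phi=1$ on $[-a,a]$ and $\phi=0$ outside $[-a-1/L,a+1/L]$. Let $0\le\varphi\le1$, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Then

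$$
1\{Ns_{\min}\ge a+1/L\}\le f\le1\{Ns_{\min}>a\}.
$$

By Proposition 7, Eq. (22) therefore holds for the output of the circuit. Larger $a$ follow by monotonicity.

Now $N^3\lambda_{\min}=N^2s_{\min}^2$, and the right side of Eq. (1) is $e^{-N^3x}+O(N^{-2})$, uniformly in $x$. Since $\gamma\ge1/N$, the number $L$ is at least a fixed positive power of $1/\gamma$. This proves Eq. (2).

For the other two assertions, take $\varphi(v)=e^{-v}$ and a fixed smooth, compactly supported $\phi\ge0$, which is even when $E=0$. Proposition 7 transfers the limits of the Laplace functionals from $X^T$ to the output. In the bulk, the substitutions $x=E^2$ and $N\lambda_i=s_i^2$ turn Eq. (23) into the stated scaling. ∎

## V. Conclusion

We have shown that a brickwork circuit of polynomial depth, whose central bond is switched off slowly, reproduces the minimum eigenvalue law of a random complex state. It also reproduces the joint law of the smallest Schmidt eigenvalues and the level statistics in the bulk. Polynomially many local random gates thus suffice to produce random matrix laws for individual eigenvalues in a spectrum of exponential size.

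The decoupling stage is essential to our argument, through Eq. (7). Whether the unmodified Haar circuit has the same laws in polynomial depth remains open. We have not treated real gates or the largest eigenvalue. Our tail estimates are also too weak to give the mean value $1/N^3$ of $\lambda_{\min}$ found for random states in [1].

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** A uniform state is a Gaussian matrix divided by its independent Hilbert–Schmidt norm. For such a state, standard Gaussian estimates give $\mathbb E\,\mathrm{Tr}(XX^\dagger)^{2n}\le NC^{4n}$, with $C$ absolute, and $\mathbb E|\Delta(X,t)|^2\le N^{-c}$ for $1/2\le t\le2$.

Equation (5) transfers the moment bound to $X_\tau$. Markov's inequality then gives the first assertion for large $C_0$.

Next, $g(z)=N^{-1}\mathrm{Tr}\,z(XX^\dagger-z^2)^{-1}$. On $[0,C_0^2]$, approximate $z/(x-z^2)$ within $Ce^{-cn}$ by a polynomial $p$ of degree $n$. Chebyshev's extremal inequality gives $|p(x)|\le C(4x/C_0^2)^n$ for $x\ge C_0^2$. Hence, in both ensembles,

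$$
\mathbb E\big|g-N^{-1}\mathrm{Tr}\,p(XX^\dagger)\big|^2\le Ce^{-2cn}+C\,16^n\,\mathbb E(\|X\|/C_0)^{4n}\le N^{-c'},
$$

provided the absolute constant $C_0$ is large enough.

Finally, $|N^{-1}\mathrm{Tr}\,p(XX^\dagger)-g_0|^2$ has degree $2n$ in $XX^\dagger$. Equation (5) transfers its mean from the uniform state to $X_\tau$. ∎

**Lemma 2.** Condition also on $Q_{\tau\nu}$, and first suppose that $U_\tau$ is Haar. For unit vectors $v,w$, the number $v^\dagger\mathbf Yw$ has mean zero and is a $C$-Lipschitz function of $U_\tau$. By concentration on the unitary group [18], it is subgaussian with variance parameter $C/N$. The same is true when $Y=W$.

Order the eigenvalues of $R=R_\eta(X)$ decreasingly, and group the eigenvectors into blocks of sizes at most $1,2,4,\dots$. On block $j$, which starts at index $2^j$,

$$
R\le\min(1/\eta,\,2^{-j}\mathrm{Tr}R).
$$

For $i\le j$, a net argument bounds the $L^{2n}$ norm of the operator norm of the $(i,j)$ block of $\mathbf Y$ by $C\sqrt{(2^j+n)/N}$. The corresponding block of $R^{1/2}\mathbf YR^{1/2}$ is therefore bounded by $C\sqrt{n\langle R\rangle/\eta}$. Summing over the $O(n^2)$ blocks proves the estimate for $W$ and for Haar unitaries.

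For a Hermitian matrix $M$ of size $2N$,

$$
\|M\|^{2n}\le\mathrm{Tr}M^{2n}\le2N\|M\|^{2n}.
$$

Apply Eq. (5) to this trace with $M=R^{1/2}\mathbf YR^{1/2}/\|R\|$. The design error is negligible compared with $(\langle R\rangle/\|R\|)^n\ge(2N)^{-n}$, and $(2N)^{1/2n}\le2$. This proves the moment estimate for the circuit. The tail bound follows by Markov's inequality. ∎

**Lemma 3.** Let $G$ and $\tilde G$ be the resolvents for $X$ and $X+Y$ at $E+iy$, where $y\ge\eta$. We have $G=R_y^{1/2}\,\mathcal U R_y^{1/2}$ with $\mathcal U$ unitary, and $\|Y\|_{X,y}\le\varepsilon$. The Neumann series gives $\tilde G-G=R_y^{1/2}MR_y^{1/2}$ with $\|M\|\le2\varepsilon$.

Since $R_\eta\ge c$, it follows that

$$
\pm\,\mathrm{Im}(\tilde G-G)\le2\varepsilon R_y\le C\varepsilon\min(1,1/y)\,R_\eta .
$$

Insert this into Eq. (6). The remaining scalar integral is $O(n)$. ∎

## Appendix B: Limiting behaviour of the kernel in the bulk

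Let $0<E<2$, so that $\omega_1\asymp\xi_0\asymp N/L$. Take $\xi,\xi'=\xi_0+O(1/L)$. The kernel of the points $\xi_i$ is equivalent to

$$
\widetilde{\mathcal K}(\xi,\xi')=2\sqrt{\xi\xi'}\,e^{-2\omega_1(\xi-\xi')}\,\mathcal K(\xi^2,\xi'^2).
$$

In Eq. (16), put $u=-\omega^2$ and use $\pi iJ_0(r)=K_0(-ir)-K_0(ir)$, where $K_0$ is the modified Bessel function. The function $S(-\omega^2,x)$ is $e^{\omega^2}$ times a polynomial, so the contour can be shifted. This gives

$$
\mathcal K(\xi^2,\xi'^2)=\frac2{\pi i}\int_{\mathrm{Re}\,\omega=\omega_1}\omega\,K_0(2\omega\xi')\,S(-\omega^2,\xi^2)\,d\omega. \tag{B1}
$$

Define

$$
\Omega=\Big\{\zeta:\ \sum_{l,\pm}|\zeta\pm\alpha_l|^{-2}>2\Big\}.
$$

We use the following result of Biane [19]. There is a continuous function $v\ge0$ with $\Omega=\{|\mathrm{Im}\,\zeta|<v(\mathrm{Re}\,\zeta)\}$, and $\Phi'(x+iv(x))$ is a real increasing function of $x$.

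The saddle $\omega_0$ lies on $\partial\Omega$. Thus $\mathrm{Re}\,\Phi$ increases along the graph of $v$ as one moves away from $\omega_0$. On the vertical line $\omega=\omega_1+iy$,

$$
\frac d{dy}\mathrm{Re}\,\Phi=-y\Big(2-\sum_{l,\pm}|\omega\pm\alpha_l|^{-2}\Big). \tag{B2}
$$

The maxima of $\mathrm{Re}\,\Phi$ on this line are therefore at $\omega_0$ and $\bar\omega_0$.

Apply Eq. (17) with $\mathcal D=\{-\zeta^2:\zeta\in\Omega\}$, parametrizing its boundary by the part of $\partial\Omega$ where $\mathrm{Re}\,\zeta\ge0$. The first term restricts Eq. (B1) to the segment $[\bar\omega_0,\omega_0]$. On that segment,

$$
K_0(2\omega\xi')\,I_0(2\omega\xi)=\frac{e^{2\omega(\xi-\xi')}}{4\omega\sqrt{\xi\xi'}}\big(1+O(\xi_0^{-2})\big).
$$

Its contribution to $\widetilde{\mathcal K}$ is

$$
\frac{\sin\big(2\omega_2(\xi-\xi')\big)}{\pi(\xi-\xi')}+O(1). \tag{B3}
$$

The contribution of the second term is bounded by

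$$
\iint\Lambda(\omega,\zeta)\,\frac{\exp\big(\mathrm{Re}\,\Phi(\omega)-\mathrm{Re}\,\Phi(\zeta)+C|\mathrm{Re}\,\zeta-\omega_1|/L\big)}{|\omega-\zeta|}\,|d\omega|\,|d\zeta|. \tag{B4}
$$

The Bessel asymptotics give $\Lambda\le C$ near the saddles. Everywhere, $\Lambda\le N^C$, because $|I_0(z)|\le e^{\mathrm{Re}\,z}$ and $|K_0(z)|\le C|z|^{-1/2}e^{-\mathrm{Re}\,z}$ in the right half-plane.

First suppose that both variables lie in the discs of radius $L/n$ about $\omega_0$ and $\bar\omega_0$. By Eq. (18), $\partial\Omega$ has slope $O(1/n)$ there, so the contours cross transversally. The exponential has Gaussian decay of width $O(1)$ in both variables. This part of Eq. (B4) is $O(1)$.

Now suppose that at least one variable lies outside the discs. Then $|\omega-\zeta|\ge cL/n$. If $\zeta$ is outside, Eq. (18) and the monotonicity of $\Phi'$ give

$$
\mathrm{Re}\,\Phi(\zeta)-\mathrm{Re}\,\Phi(\omega_0)\ge c\,(L/n)\,|\mathrm{Re}\,\zeta-\omega_1|\ge c'(L/n)^2.
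$$

If $\omega$ is outside, Eqs. (18) and (B2) give $\mathrm{Re}\,\Phi(\omega)\le\mathrm{Re}\,\Phi(\omega_0)-c(L/n)^2$, with at least linear decrease towards infinity.

Finally, $\partial\Omega$ lies on an algebraic curve of degree $O(N)$ inside a disc of radius $N^C$. By Crofton's formula, its length is at most a power of $N$. This part of Eq. (B4) is therefore at most $N^Ce^{-c(L/n)^2}=o(1)$.

Thus $\widetilde{\mathcal K}$ is given by Eq. (B3). Since $\omega_2\asymp L\to\infty$, the kernel of the points $(2\omega_2/\pi)(\xi_i-\xi_0)$ converges to the sine kernel, uniformly on compact sets. By Eq. (19), these are the points (23), up to a common factor tending to one. ∎
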